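# Diversity in the Presence of Arbitrary Outliers: Constant-Factor Outlier Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a set X of n points in a metric space, diversity maximization asks for k points that are as spread out as possible. Outliers inflate this objective, and existing robust algorithms assume that every outlier is far from all other points. We drop this assumption. If any z points may be outliers, the largest diversity that the inliers are certain to have is the minimum, over all deletions of z points, of the maximum diversity that remains. We give deterministic polynomial-time algorithms that delete exactly z points and approximate this minimum within a constant factor. They cover eight standard measures: remote-edge, -clique, -star, -bipartition, -tree, -cycle, -matching (for even k and n − z ≥ 3k), and -pseudoforest (for n − z ≥ 2k). The main case is remote-pseudoforest, where the deleted points must be chosen for all distance scales together. We solve it with a flattening lemma that turns the density constraint at one scale into additive values, at no cost in the number of retained points. The constant in this case is very large.

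## 1 Introduction

Given a set X of n points in a metric space, diversity maximization selects k points with the largest value of a diversity measure. The selected points serve as a summary of X, and their diversity indicates how varied X is. A few corrupted points can spoil both uses, because the objective rewards the points that look least like the rest.

Amagata (2023) initiated the study of this issue for Max-Min diversification, also called remote-edge. There, the outliers are the z points farthest from their nearest neighbors, and these distances are assumed to exceed the optimal diversity. The model excludes even two nearly identical corrupted records, since each hides the other. Handling other assumptions was left open.

We assume only that there are z outliers. Let $div_k(Y)$ be the maximum diversity of k points of Y, and define

$$l^*=\min_{Z\subseteq X,\ |Z|=z} div_k(X\setminus Z).$$

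Whichever points are the outliers, the inliers have diversity at least $l^*$, and no larger number has this property. We seek z points whose deletion leaves maximum diversity $O(l^*)$. After this deletion, no summary can exceed the diversity of the true inliers by more than a constant factor.

**Our Contributions.** We solve this problem for eight measures from the lists of Chandra and Halldórsson (2001) and Indyk et al. (2014).

THEOREM 1. *Let $2\le k\le n-z$. For each measure below, under the listed condition, a deterministic polynomial-time algorithm finds a set Z of exactly z points with $div_k(X\setminus Z)\le\gamma\, l^*$.*

| Measure | Diversity of a k-set S | γ | Condition |
|---|---|---|---|
| edge | minimum pairwise distance | 4 | |
| clique | sum of pairwise distances | 6 | |
| star | lightest spanning star | 12 | |
| bipartition | lightest cut with ⌊k/2⌋ points on one side | 18 | |
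| tree | minimum spanning tree | 104 | |
| cycle | shortest tour | 208 | |
| matching | lightest perfect matching | 2912 | k even, n − z ≥ 3k |
| pseudoforest | sum of nearest-neighbor distances within S | 2·10⁹ | n − z ≥ 2k |

The edge case follows at once from known results on k-center. We know of no earlier guarantee for the other seven, which differ greatly in difficulty.

- Clique, star, and bipartition need only a short argument (Section 2.3).
- Tree, cycle, and matching follow by combining known tools (Section 3).
- Pseudoforest is our main contribution (Section 4). It involves Θ(log k) distance scales, and we can afford neither a constant loss per scale nor the loss of a single retained point. The flattening lemma (Lemma 6) avoids both losses.

The constants are not optimized, and we report no experiments.

## 2 Preliminary

### 2.1 Problem Definition

We write $d$ for the distance, $B(x,r)$ for the closed ball, and $B(N,r)=\bigcup_{x\in N}B(x,r)$. Let $t^+=\max(t,0)$ and $s=n-z$. A function applied to a set of elements denotes the sum over that set.

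DEFINITION 1 (OUTLIER REMOVAL PROBLEM). *Given X, k, z, and a measure div, find $Y\subseteq X$ with $|Y|=s$ that minimizes $div_k(Y)=\max_{S\subseteq Y,|S|=k}div(S)$.*

We denote an optimal set by $Y^*$, so $l^*=div_k(Y^*)$. Since $div_k$ is monotone under inclusion, it suffices to return at least s points. Running any $1/\beta$-approximation for ordinary diversity maximization on our output gives a summary S with $l^*/\beta\le div(S)\le\gamma l^*$. This summary may contain outliers that resemble inliers, which is unavoidable without further assumptions.

REMARK 1. For remote-edge under the assumptions of Amagata (2023), $l^*$ equals the optimum $l$ on the inliers. Indeed, an s-set containing i outliers misses only i inliers. Its outliers and its points from an optimal inlier solution are at least k points at pairwise distance at least $l$.

Sections 3 and 4 use a guess g of $l^*$. In both, $\mathrm{diam}(Y^*)/2\le l^*\le k\,\mathrm{diam}(Y^*)$; for pseudoforest, see Lemma 4. We try every $g=2^i d(x,x')$ with $x\ne x'$ and $-1\le i\le\lceil\log_2k\rceil$. One of these lies in $[l^*,2l^*]$.

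### 2.2 Building Blocks

FACT 1 (Chakrabarty, Goyal, and Krishnaswamy 2016). *The minimum radius with which a given number of balls centered in X cover all but z points has a polynomial-time 2-approximation.*

FACT 2 (Garg 2005). *In a graph with nonnegative edge lengths, the shortest tree spanning a given number of vertices has a polynomial-time 2-approximation.*

The procedure CELLS(X, r) is the greedy algorithm of Charikar et al. (2001), run to completion. It starts with $U=X$. While U is nonempty, it chooses a *site* $w\in X$ maximizing $|U\cap B(w,r)|$ and removes the *cell* $X_w=U\cap B(w,3r)$ from U. We need a local form of their charging argument.

LEMMA 1. *For every $N\subseteq X$, some points of N can be matched to distinct sites, each within distance 4r, whose cells have total size at least $|B(N,r)|$.*

PROOF. We follow the procedure. Let O be the unmatched part of N, and let Ψ be the total size of the matched cells plus $|U\cap B(O,r)|$. It suffices to show that Ψ never decreases.

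Consider the step that chooses w. If $X_w$ misses $B(O,r)$, we do nothing. Otherwise we match w to some $u\in O$ whose ball $B(u,r)$ meets $X_w$, preferring one whose ball meets $U\cap B(w,r)$. Then $d(u,w)\le4r$, and the first term of Ψ gains $|X_w|$.

In the preferred case, $B(u,r)\subseteq B(w,3r)$, so the second term loses only points of $X_w$. Otherwise, it loses at most $|X_w|-|U\cap B(w,r)|$ points of $X_w$, and at most $|U\cap B(u,r)|\le|U\cap B(w,r)|$ other points. □

The next lemma is the rounding argument of Beck and Fiala (1981), with an objective added.

LEMMA 2. *Let $x\in[0,1]^J$ and $w\in\mathbb R^J$. Suppose that sets $F\subseteq J$ have tolerances $t_F>0$ with $\sum_{F\ni i}1/t_F\le1$ for every $i\in J$. In polynomial time, we can find $\hat x\in\{0,1\}^J$ with $w\cdot\hat x\ge w\cdot x$ and $|\hat x(F)-x(F)|\le t_F$ for every F.*

PROOF. Call F active if it has more than $t_F$ fractional coordinates. By double counting, while fractional coordinates exist, they outnumber the active sets. Some nonzero direction on these coordinates therefore preserves every active sum. Orient it so that the objective does not decrease, move until another coordinate is integral, and repeat. Once F is inactive, its sum changes by at most $t_F$. □

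### 2.3 Baseline Algorithms

**Edge.** A maximal subset of $Y^*$ with pairwise distances above $l^*$ has at most $k-1$ points and covers $Y^*$ with radius $l^*$. Fact 1 thus covers s points by $k-1$ balls of radius $2l^*$. Among any k of these points, two share a ball, which gives ratio 4.

**Clique, Star, and Bipartition.** Denote these measures by cl, st, and bp. For each $c\in X$, take the s points nearest to c, and let τ be the sum of their k largest distances to c. Return the set Y with the least τ. The triangle inequality gives $cl_k(Y)\le(k-1)\tau$.

Let S be an optimal k-set of $Y^*$ for cl. Some $c\in S$ has $\sigma=\sum_{x\in S}d(c,x)\le2l^*/k$. For $u\in Y^*\setminus S$, exchanging c for u does not improve S, so $\sum_{x\in S\setminus\{c\}}d(u,x)\le\sigma$. Hence $(k-1)d(u,c)\le2\sigma$, and

$$(k-1)\tau\le(k-1)\sigma+2k\sigma\le6l^*.$$

For star, $cl/k\le st\le2\,cl/k$ gives ratio 12. For bipartition, route each pair on one side through a uniformly random point of the other side. This bounds each side's internal distances by bp. Thus $bp\le cl\le3\,bp$, which gives ratio 18.

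### 2.4 Related Work

**Diversity Maximization.** Without outliers, constant approximations are known for all eight measures (Ravi, Rosenkrantz, and Tayi 1994; Halldórsson et al. 1999; Chandra and Halldórsson 2001). The last two to be settled were pseudoforest (Bhaskara et al. 2016) and matching (Mahabadi and Narayanan 2023). Lemmas 3 and 5 adapt the random-subset and net-tree ideas of the latter paper.

**Outliers.** Pietracaprina, Pucci, and Zanon (2026) give streaming algorithms for robust remote-edge, again under a separation assumption. Deleting elements to worsen an optimum is called interdiction. Known results for spanning trees and tours (Zenklusen 2015; Linhares and Swamy 2017) delete edges, whereas we delete points and then maximize over k-subsets.

## 3 Algorithm for Tree, Cycle, and Matching

For $k=s$, the tree case is exactly the problem of Fact 2. For smaller k, we seek a short tree that passes near s points. This view of remote-tree appears in work on robust Steiner trees (Gupta, Nagarajan, and Ravi 2010). Computing a tree over greedily assigned values follows Khuller, Purohit, and Sarpatwar (2014). We repeatedly use the fact that $mst(S)$ is at most twice the length of any tree containing S.

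THEOREM 2. *Outlier removal has a 104-approximation for remote-tree and a 208-approximation for remote-cycle.*

PROOF. For a guess g, set $r=g/(k-1)$ and run CELLS(X, r). Replace each site w by $|X_w|$ copies, and use Fact 2 to find a tree spanning s copies. The guess succeeds if this tree has length at most 20g. For the smallest successful guess, return the union Y of the cells of the visited sites. Clearly $|Y|\ge s$.

Any k points of Y can be attached to the tree with extra length $3rk\le6g$. Hence $mst_k(Y)\le52g$.

It remains to show that every $g\ge l^*$ succeeds. Let N be a maximal subset of $Y^*$ with pairwise distances above r. Then $|N|<k$, since k such points would have $mst>g$. The points of N matched by Lemma 1 lie in a k-subset of $Y^*$, so they have a spanning tree of length at most 2g. Moving them to their sites adds at most 8r per edge. This gives a tree of length at most 10g on at least s copies, so g succeeds.

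The shortest tour has length between $mst$ and $2\,mst$, which proves the second claim. □

A lightest perfect matching satisfies $mat(S)\le mst(S)$. The next lemma therefore gives the same algorithm ratio $104\cdot28=2912$ for remote-matching.

LEMMA 3. *If k is even and $|Y|\ge3k$, then $mst_k(Y)\le28\,mat_k(Y)$.*

PROOF. Let $M=mat_k(Y)$. Let S consist of the first k points of a farthest-first traversal of Y, and let r be their minimum distance. Every point of Y is within r of S, and $kr\le2M$.

Assign the points of $Y\setminus S$ to their nearest points of S, and pair up points with the same assignment. This produces at least k/2 pairs, each of length at most 2r. Any even subset $E\subseteq S$ can be padded to size k with such pairs. A perfect matching of the padded set, together with the padding pairs, contains disjoint paths that pair up E. Hence $mat(E)\le M+kr\le3M$.

Choose E uniformly among the even subsets of S. Let $\kappa(t)$ count the components of the graph on S formed by the edges of length at most t. If $\kappa(t)\ge2$, each component meets E in an odd number of points with probability 1/2. Every such component is left by a matching edge longer than t. Therefore

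$$\tfrac12\,mst(S)=\tfrac12\int_0^\infty(\kappa(t)-1)\,dt\le2\,\mathbb E[mat(E)]\le6M.$$

Every k-subset of Y thus lies in a tree of length $12M+kr\le14M$. □

## 4 Multi-scale Algorithm for Pseudoforest

Write $pf(S)=\sum_{x\in S}d(x,S\setminus\{x\})$, and assume $s\ge2k$. Given a guess g, we rescale distances so that $24g=k$. Put $r_j=256^j$, and let L be the largest integer with $r_L\le k$.

Suppose that O(k) tokens are placed so that every point of Y has $\Omega(r_j)$ tokens within distance $O(r_j)$, for every j. An isolated point of a summary can then be charged to the tokens around it, so $pf_k(Y)$ is small. Section 4.1 shows that $Y^*$ has such a placement. Sections 4.2 and 4.3 absorb the density constraints into additive values, from the finest scale to the coarsest. Section 4.4 restores the constraints in the opposite order.

### 4.1 From Diversity to Tokens

LEMMA 4. *We have $\mathrm{diam}(Y^*)\le2l^*$. Moreover, $pf(S)\le6l^*$ for every $S\subseteq Y^*$ with $2\le|S|\le k$.*

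PROOF. Order S so that its nearest-neighbor distances are $\delta_1\ge\delta_2\ge\cdots$. The open balls of radii $\delta_i/2$ around its points are disjoint. From each pair of indices (1,2), (3,4), …, keep the ball containing fewer points of $Y^*$.

At least $s/2\ge k$ points lie outside the kept balls. Padding the kept centers to size k with these points gives

$$l^*\ge(\delta_2+\delta_4+\cdots)/2\ge(pf(S)-\delta_1)/4.$$

For a farthest pair, the first inequality gives the diameter bound. The second claim follows because $\delta_1\le2l^*$. □

DEFINITION 2. *A multiset is (m, ρ)-gathered if it can be partitioned into groups, each with at least m elements and diameter at most ρ.*

This is the constraint of the r-gather problem (Aggarwal et al. 2006). We need it at every scale simultaneously.

LEMMA 5. *If $g\ge l^*$, at most k tokens can be placed on $Y^*$ so that every point of $Y^*$ is within distance 1 of a token, and the tokens are $(r_j,5r_j/2)$-gathered for all $1\le j\le L$.*

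PROOF. Put $N_{-1}=Y^*$. For $j=0,\dots,L$, let $N_j$ be a maximal subset of $N_{j-1}$ with pairwise distances above $r_j$. Form a forest on the nodes $(u,j)$ with $u\in N_j$ and $j\ge0$. The parent of $(u,j-1)$ is given by the point of $N_j$ nearest to u. All descendants of $(u,j)$ lie within $r_1+\dots+r_j\le\frac{256}{255}r_j$ of u.

Process the nodes from the bottom up. At $(u,j)$, add tokens at u until the points of its subtree carry at least $r_j$ tokens. Every point of $N_0$ receives a token, and the subtrees at level j provide the required groups.

To count the tokens, consider the nodes at which tokens were added and above which none were added. The total is the sum of $r_j$ over these nodes. Take two of them, $(u,j)$ and $(u',i)$, with $i\le j$. We claim that $d(u,u')>r_j/4$.

This is clear if $i=j$. Otherwise, let w be the point of the level-$(j-1)$ ancestor of $(u',i)$. Its parent is a point of $N_j$ other than u and is at least as close to w as u is. Hence $d(w,u)>r_j/2$. Since $d(w,u')\le r_j/255$, the claim follows.

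By Lemma 4, any collection of between 2 and k of these nodes satisfies $\sum r_j<24l^*\le k$. As every $r_j\ge1$, there are fewer than k such nodes, and the bound applies to all of them together. If there is only one, we use $r_j\le k$. □

### 4.2 Flattening One Scale

Let A be a finite set of *atoms*. Each atom a has a location in X and a value $v(a)\ge0$. In this subsection, balls are sets of atoms. Fix $\rho>0$ and an integer $m\ge1$, and assume that every location has at least 2m atoms.

LEMMA 6 (FLATTENING). *In polynomial time, we can compute values $v'\ge0$ and a partition of A into blocks of diameter at most 14ρ with the following properties.*

*(a) For every atom a, at least m atoms $b\in B(a,9\rho)$ have $v'(b)\ge v'(a)$.*

*(b) In every block and for every i, the i largest values of $v'$ sum to at most the i largest values of v.*

*(c) For every (10m, ρ)-gathered set $T\subseteq A$, there is an injection $\pi:T\to A$ that moves each atom by at most 14ρ and satisfies $v'(\pi(T))\ge v(T)$.*

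The construction transfers value from isolated valuable atoms to nearby reservoirs. Property (c) says that any gathered set can recover what it loses, although the construction does not know that set.

**Hubs and Reservoirs.** Let $q(p)$ be the 2m-th largest value in $B(p,2\rho)$. Scan the atoms in nonincreasing order of q. If an earlier *hub* lies within 5ρ of p, let $c(p)$ be such a hub. Otherwise make p a hub and set $c(p)=p$. Thus

$$d(p,c(p))\le5\rho\quad\text{and}\quad q(c(p))\ge q(p).$$

For a hub c, let $K_c$ consist of the m most valuable atoms of $B(c,2\rho)$. The next m form its *reservoir* $R_c$, whose least value is $q(c)$. The sets $K_c\cup R_c$ of different hubs are more than ρ apart.

Define the *floor* $f(a)=\min_{b\in K_c}v(b)$ for $a\in K_c\cup R_c$, and $f(a)=0$ elsewhere. The *excess* and *deficit* at level θ are

$$e(a,\theta)=\bigl(v(a)-\max(\theta,f(a))\bigr)^+,\qquad D_c(\theta)=\sum_{b\in R_c}(\theta-v(b))^+.$$

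Reservoir atoms always have zero excess. For $W\subseteq A$, let $lev(W,c)$ be the unique $\theta\ge q(c)$ with $e(W,\theta)=D_c(\theta)$. It exists because both sides are continuous, the left side is nonincreasing, and the right side increases strictly from zero to infinity. It is monotone in W.

**Algorithm 1: FLATTEN(A, v, m, ρ)**

```
U ← A
while some hub is unprocessed do
    among atoms p with c(p) unprocessed, choose p
        maximizing θ = lev(U ∩ B(p,ρ), c(p))
    c ← c(p);  W_c ← U ∩ B(c,7ρ);  θ_c ← lev(W_c, c)
    v'(a) ← v(a) − e(a,θ_c) for each a ∈ W_c in no reservoir
    v'(b) ← max(v(b), θ_c) for each b ∈ R_c
    U ← U \ W_c;  mark c as processed
```

All levels are computed from the original values v. The *block* of c consists of $R_c$ and the atoms of $W_c$ that lie in no reservoir.

PROOF OF LEMMA 6. The sets $W_c$ partition A, so the blocks do too. The block of c lies in $B(c,7\rho)$.

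The maximum θ never increases from one round to the next, and $\theta_c\ge\theta$ in each round. If $a\in U$ at the start of a round, then $c(a)$ is unprocessed, and so

$$\theta\ge lev(U\cap B(a,\rho),c(a))\ge q(c(a))\ge q(a).\tag{1}$$

*Property (a).* Every atom of $R_c$ ends with value at least $\theta_c$, and every atom of $K_c$ ends with value at least its floor. If a is raised, its own reservoir therefore provides the m witnesses. Otherwise, $v'(a)\le\max(\theta_c,f(a))$, where $a\in W_c$. If this maximum is $\theta_c$, use $R_c$. If not, then $a\in K_{c'}\cup R_{c'}$ for some hub $c'$, and we use $K_{c'}$. All witnesses are within 9ρ of a.

*Property (b).* The choice of $\theta_c$ preserves the total value of the block. Lowered atoms end at or above $\theta_c$, and raised atoms end at $\theta_c$. The change is thus a sequence of transfers from a larger value to a smaller one, none of which reverses their order. Such a transfer never increases the sum of the i largest values.

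*Property (c).* Put a token on each atom of T. Groups always refer to the original atoms, even after tokens move.

For a group G, let $q_G$ be its 2m-th largest value. If $B(p,\rho)$ meets G, then $G\subseteq B(p,2\rho)$, and hence

$$q_G\le q(p).\tag{2}$$

Call a token of G *spare* if it starts neither on one of the 2m most valuable atoms of G nor in a reservoir. The group meets at most one reservoir, so it has at least 7m spare tokens. Each starts on a value at most $q_G$.

We replay Algorithm 1 and move only spare tokens, each at most once and always to an unoccupied atom. A group is *open* until it has moved at least 3m tokens in Case 2 below, and *closed* afterwards. Consider a round with parameters p, c, and θ, and put $P=U\cap B(p,\rho)$.

**Case 1: some group G meets P.** Fill the unoccupied atoms of $R_c$ with spare tokens of G. By (2), $q_G\le q(c)$, so the total v-value does not decrease. Since $G\subseteq B(c,7\rho)$, this group never meets U again.

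**Case 2: no group meets P, but some open group G meets $W_c$.** Let Q consist of the unoccupied atoms of $R_c$ and all $a\in P$ with $e(a,\theta)>0$. The latter atoms are unoccupied too: no token starts in P, and all previously moved tokens are in reservoirs or outside U. There are fewer than 2m of these atoms, since their values exceed $\theta\ge q(p)$. Thus $|Q|\le3m$.

Fill Q with spare tokens of G. We have

$$\sum_{a\in Q}(v(a)-\theta)\ge e(P,\theta)-D_c(\theta)=0.$$

The total v-value therefore increases by at least $|Q|(\theta-q_G)$. This is nonnegative by (1) and (2), and we record it as *credit* of G.

**Case 3: otherwise.** Do nothing. Every group meeting $W_c$ is already closed.

A group moves fewer than 6m tokens in Case 2 and at most m in Case 1, so its spare tokens suffice. Each move starts within 8ρ of c and ends within 6ρ of c. Let $T'$ be the final set of occupied atoms. Then $v(T')$ is at least $v(T)$ plus all credits.

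We now pass from v to $v'$. After Case 1 or 2, the reservoir $R_c$ stays full. The set $T'$ collects all the value transferred in that block, and so it loses nothing there. In a Case 3 block, an occupied atom can lose value only if it holds an unmoved token of a closed group. It remains to bound these losses by the credits.

Take the values U and θ of the round in which G closes. Earlier rounds had levels at least θ, so the credit of G is at least $3m(\theta-q_G)$. Choose $a\in G\cap U$. Since $G\subseteq B(a,\rho)$, inequalities (1) and (2) give

$$e(G\cap U,\theta)\le D_{c(a)}(\theta)\le m(\theta-q_G).$$

Fewer than 2m atoms of G have value above $q_G$, and each excess is 1-Lipschitz in the level. Consequently,

$$e(G\cap U,q_G)\le3m(\theta-q_G).$$

Whenever an atom b of G later leaves U, the level is at least $q_G$, again by (1) and (2). Thus b loses at most $e(b,q_G)$. The credit of G covers all its later losses, and $v'(T')\ge v(T)$. □

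### 4.3 Bottom-up Pass

Guess a point o and restrict X to $B(o,k/2)$, so that all distances are at most k. Call the pair $(g,o)$ *valid* if $g\ge l^*$ and $o\in Y^*$. By Lemma 4, the restriction then retains $Y^*$.

Run CELLS(X, 1). Create k atoms of value zero at each point, and one further atom of value $|X_w|$ at each site w. Denote these values by $v_0$. For $j=1,\dots,L$, set

$$m_j=r_j/16,\qquad\rho_j=3r_j,\qquad v_j=\mathrm{FLATTEN}(A,v_{j-1},m_j,\rho_j).$$

Lemma 6 applies because $2m_j\le k$. Let $T_L$ consist of the k atoms with the largest $v_L$-values.

LEMMA 7. *If $(g,o)$ is valid, then $v_L(T_L)\ge s$.*

PROOF. We show by induction that the tokens of Lemma 5 can be put on distinct atoms of total $v_j$-value at least s, each within $r_{j+1}/4$ of its original location.

For $j=0$, apply Lemma 1 to the token locations. Move one token from each matched location to the valued atom at its site. Leave the other tokens on zero-valued atoms at their own locations.

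For $j\ge1$, the placement for $j-1$ is $(r_j,3r_j)$-gathered, and hence $(10m_j,\rho_j)$-gathered. Apply Lemma 6(c). The total displacement is at most $r_j/4+42r_j\le r_{j+1}/4$. □

### 4.4 Top-down Pass

LEMMA 8. *If $v_L(T_L)\ge s$, we can find in polynomial time a set $T_0$ of at most 2k atoms with $v_0(T_0)\ge s$ such that*

$$|T_0\cap B(a,588r_j)|\ge r_j/64\qquad\text{for all }a\in T_0\text{ and }1\le j\le L.$$

PROOF. For $j=L,\dots,1$, we construct $T_{j-1}$ from $T_j$. Put $h_j=m_j/2$, and abbreviate $h=h_j$ and $\rho=\rho_j$. Each completed level $i>j$ has a set of *checkpoints* at pairwise distances above $130\rho_i$. It also has a radius

$$\lambda_{i,j}=64\rho_i+41\sum_{j<t<i}\rho_t,$$

and we note that $\lambda_{i,0}<65\rho_i$.

**Step 1: collect sparse atoms.** Call $a\in T_j$ *dense* if $|T_j\cap B(a,18\rho)|\ge h$. An atom of $T_j$ is *fixed* if it is within 18ρ of a dense atom, and *loose* otherwise.

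Scan the loose atoms in nonincreasing order of $v_j$. An unclaimed atom u becomes a *leader* and claims all unclaimed loose atoms within 18ρ, including itself. Let $\mu_u$ be their number. As u is not dense, $\mu_u<h$.

Lemma 6(a) supplies 2h atoms within 9ρ of u that are at least as valuable as u. Fewer than h of them belong to $T_j$, so we can choose a set $H_u$ of h of them outside $T_j$. These sets are disjoint, because leaders are more than 18ρ apart. With $x_u=\mu_u/h$, the quantity $x_uv_j(H_u)$ is at least the value claimed by u.

**Step 2: round.** Apply Lemma 2 to x, with weights $v_j(H_u)$ and the following sets:

- the set of all leaders, with tolerance 2;
- for each checkpoint of a level $i>j$, the leaders within $\lambda_{i,j}+18\rho$ of it, with tolerance $2^{i-j+1}$.

A leader belongs to at most one set of each level i, so the tolerance condition holds. Let $T'$ consist of the fixed atoms and the sets $H_u$ with $\hat x_u=1$. Then $v_j(T')\ge v_j(T_j)$ and $|T'|\le|T_j|+2h$. Every atom of $T'$ has at least h atoms of $T'$ within 36ρ.

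**Step 3: undo the flattening.** In each block of level j, replace the atoms of $T'$ by equally many atoms of largest $v_{j-1}$-value. This gives $T_{j-1}$. Each atom moves by at most 14ρ, and Lemma 6(b) gives $v_{j-1}(T_{j-1})\ge v_j(T')$.

Every atom of $T_{j-1}$ now has at least h atoms of $T_{j-1}$ within 64ρ, and it lies within 23ρ of $T_j$. Choose the checkpoints of level j as a maximal subset of $T_{j-1}$ with pairwise distances above 130ρ.

**Analysis.** The value never decreases, and $|T_0|\le k+2\sum_jh_j\le2k$.

Fix a checkpoint c of level i. Initially, $|T_{i-1}\cap B(c,\lambda_{i,i-1})|\ge h_i$. At a level $j<i$, every loose atom in $B(c,\lambda_{i,j})$ is claimed by a leader in the set associated with c. The replacements chosen for these leaders end within $\lambda_{i,j}+(18+9+14)\rho_j=\lambda_{i,j-1}$ of c. So do the fixed atoms of that ball. Hence

$$|T_{j-1}\cap B(c,\lambda_{i,j-1})|\ge|T_j\cap B(c,\lambda_{i,j})|-2^{i-j+1}h_j.$$

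The total loss is at most $2h_i\sum_{t\ge1}128^{-t}<h_i/2$. Therefore $B(c,65\rho_i)$ contains at least $h_i/2=r_i/64$ atoms of $T_0$.

Every $a\in T_0$ is within $23\sum_{j<i}\rho_j\le\rho_i$ of $T_{i-1}$, and thus within $131\rho_i$ of a checkpoint of level i. The claim follows because $196\rho_i=588r_i$. □

### 4.5 Putting It All Together

For each pair $(g,o)$, run the bottom-up pass. Among the pairs with $v_L(T_L)\ge s$, choose one with the smallest g and run the top-down pass. Return the union Y of the cells whose valued atoms belong to $T_0$.

THEOREM 3. *If $n-z\ge2k$, this algorithm runs in deterministic polynomial time and returns Y with $|Y|\ge n-z$ and $pf_k(Y)\le2\cdot10^9\,l^*$.*

PROOF. The cells are disjoint, so $|Y|=v_0(T_0)\ge s$. By Lemma 7, the chosen guess satisfies $g\le2l^*$. In the rescaled metric, this means $k\le48l^*$.

Every $y\in Y$ is within distance 3 of $T_0$. By Lemma 8, the ball $B(y,600r_j)$ contains at least $r_j/64$ atoms of $T_0$ for each $1\le j\le L$.

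Take any k-set $S\subseteq Y$, and write $\delta_y=d(y,S\setminus\{y\})$. The points with $\delta_y\le1200r_1$ contribute at most $1200\cdot256\,k$ to $pf(S)$. For each other point, take the largest j with $1200r_j<\delta_y$. Since $\delta_y\le k$, we have $1\le j\le L$, and so

$$\delta_y\le1200\cdot256\,r_j\le1200\cdot256\cdot64\,|T_0\cap B(y,600r_j)|.$$

These balls have radii below $\delta_y/2$, so they are pairwise disjoint. Using $|T_0|\le2k$, we obtain

$$pf(S)\le1200\cdot256\,(k+128k)<4\cdot10^7k<2\cdot10^9\,l^*.$$

There are polynomially many guesses, O(nk) atoms, and O(log k) levels. Each value of $lev$ solves a linear equation in the current values whose leading coefficient is a positive integer at most $|A|$. A common denominator thus grows by a factor at most $|A|!$ per level, and all values have polynomial bit length. □

Section 2.3, Theorem 2, Lemma 3, and Theorem 3 together prove Theorem 1.

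## 5 Conclusion & Future Work

For eight standard measures, under the conditions of Theorem 1, deleting exactly z points reduces the diversity of a dataset to within a constant of what its inliers must have. No separation between inliers and outliers is needed.

The ratio for pseudoforest is far from practical, and our algorithms do not run in linear time. We also leave open the variants that allow several trees or tours, the cases of matching and pseudoforest in which k is close to n − z, and fairness constraints on the summary.

## References

Aggarwal, G.; Feder, T.; Kenthapadi, K.; Khuller, S.; Panigrahy, R.; Thomas, D.; and Zhu, A. 2006. Achieving Anonymity via Clustering. In *PODS*.

Amagata, D. 2023. Diversity Maximization in the Presence of Outliers. In *AAAI*.

Beck, J.; and Fiala, T. 1981. "Integer-Making" Theorems. *Discrete Applied Mathematics*, 3(1).

Bhaskara, A.; Ghadiri, M.; Mirrokni, V.; and Svensson, O. 2016. Linear Relaxations for Finding Diverse Elements in Metric Spaces. In *NeurIPS*.

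Chakrabarty, D.; Goyal, P.; and Krishnaswamy, R. 2016. The Non-Uniform k-Center Problem. In *ICALP*.

Chandra, B.; and Halldórsson, M. M. 2001. Approximation Algorithms for Dispersion Problems. *Journal of Algorithms*, 38(2).

Charikar, M.; Khuller, S.; Mount, D. M.; and Narasimhan, G. 2001. Algorithms for Facility Location Problems with Outliers. In *SODA*.

Garg, N. 2005. Saving an Epsilon: A 2-Approximation for the k-MST Problem in Graphs. In *STOC*.

Gupta, A.; Nagarajan, V.; and Ravi, R. 2010. Thresholded Covering Algorithms for Robust and Max-Min Optimization. In *ICALP*.

Halldórsson, M. M.; Iwano, K.; Katoh, N.; and Tokuyama, T. 1999. Finding Subsets Maximizing Minimum Structures. *SIAM Journal on Discrete Mathematics*, 12(3).

Indyk, P.; Mahabadi, S.; Mahdian, M.; and Mirrokni, V. S. 2014. Composable Core-sets for Diversity and Coverage Maximization. In *PODS*.

Khuller, S.; Purohit, M.; and Sarpatwar, K. K. 2014. Analyzing the Optimal Neighborhood: Algorithms for Budgeted and Partial Connected Dominating Set Problems. In *SODA*.

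Linhares, A.; and Swamy, C. 2017. Improved Algorithms for MST and Metric-TSP Interdiction. In *ICALP*.

Mahabadi, S.; and Narayanan, S. 2023. Improved Diversity Maximization Algorithms for Matching and Pseudoforest. In *APPROX*.

Pietracaprina, A.; Pucci, G.; and Zanon, S. 2026. Streaming Algorithms for Robust Max-Min Diversification. arXiv:2610.01456.

Ravi, S. S.; Rosenkrantz, D. J.; and Tayi, G. K. 1994. Heuristic and Special Case Algorithms for Dispersion Problems. *Operations Research*, 42(2).

Zenklusen, R. 2015. An O(1)-Approximation for Minimum Spanning Tree Interdiction. In *FOCS*.
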